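# The Critical Hölder Exponent for Systems of Nonlinear Set-Valued Variational Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We consider finite systems $0\in S_i(a,u_i)+M_i(a_i)$, $u_i\in U_i(a)$, where $M_i$ is $m$-accretive, $S_i$ is continuous, and $U_i$ has closed values. The usual Lipschitz and contraction hypotheses are replaced by a Hölder estimate of order $\gamma$ and a one-sided accretivity estimate, both required of the same selection, with a coupling matrix of spectral radius less than one. In a $q$-uniformly smooth space, we prove existence of a solution and strong convergence of a resolvent scheme whenever $\gamma>q/(2q-1)$. Conversely, if $\gamma<1$ and all such systems are solvable in a Banach space of dimension at least three, then the space has an equivalent $q$-uniformly smooth norm with $\gamma>q/(2q-1)$. For $\gamma=1$, all such systems are solvable exactly in Asplund spaces.

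## 1. Introduction

Variational inclusions give a common form to variational inequalities and to equations with accretive operators, and resolvents are the standard means of solving them. In 1994, Hassouni and Moudafi [1] proposed a perturbed resolvent algorithm for such problems. Verma [2] later treated set-valued inclusions in Hilbert spaces, and Zou and Huang [3, 4] developed the method for $H(\cdot,\cdot)$-accretive operators. In 2012, Junlouchai and Plubtieng [5] considered the system

$$0\in S_i(a_i,u_i)+M_i(a_i),\qquad u_i\in U_i(a_{N+1-i}),\qquad i=1,\dots,N, \tag{1.1}$$

in a $q$-uniformly smooth space. Their existence and convergence results concern Lipschitz mappings $S_i$ and contractions $U_i$, under a smallness condition involving the smoothness constant of the space. Later papers, such as [6, 7], admit other resolvents and systems, and continue to rely on Lipschitz estimates and Nadler's selection technique [8].

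One-sided conditions have been studied in a separate line of work, by Donchev [9], Beyn and Rieger [10], and Rieger and Weth [11]. The solvability theorem of [11] concerns convex bounded values in a separable Hilbert space and assumes upper hemicontinuity along weakly convergent sequences. For differential inclusions, Donchev, Farkhi, and Mordukhovich [12] used a modified one-sided Lipschitz condition, in which a single selection satisfies both a one-sided estimate and a continuity estimate. Our hypothesis is a version of that condition for systems. It asks more of the selection than [11] does, but needs no convexity, boundedness, or weak continuity.

In this paper, we determine how much Hölder continuity is needed under this hypothesis, which is stated as (B1)–(B4) below. In a $q$-uniformly smooth space, every exponent $\gamma>q/(2q-1)$ gives existence and strong convergence, with step sizes that do not depend on the data (Theorem 3.3). The systems of [5, Theorem 3.3] form a special case with $\gamma=1$ (Corollary 3.9). In every Banach space of dimension at least three, this relation between $\gamma<1$ and smoothness is necessary up to renorming, including the strict inequality (Theorem 3.7). In particular, the exact condition in a Hilbert space of dimension at least three is $\gamma>2/3$.

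We also settle the endpoint $\gamma=1$, where the right class is that of Asplund spaces. For $M_i=0$, this endpoint is close to the openness criteria of Frankowska [13] and Mordukhovich [14] and to the characterizations of Asplund spaces by Fabian and Mordukhovich [15]. The main contribution is the range $\gamma<1$.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $C(X)$ is the family of its nonempty closed subsets, and $D$ is the Hausdorff distance. We write

$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\},\qquad J_q(x)=\|x\|^{q-2}J(x),\qquad J_q(0)=\{0\}.$$

Thus $J_q$ is the subdifferential of $\|\cdot\|^q/q$. For $1<q\le2$, the space is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. It is an *Asplund space* if every continuous convex function on it is Fréchet differentiable on a dense $G_\delta$ set. Reflexive spaces and $c_0$ are Asplund. Being Asplund, and having an equivalent $q$-uniformly smooth norm, are both preserved by finite products.

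**Definition 2.1.** A set-valued operator $M$ on $X$, possibly with some empty values, is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(m-m')\|\qquad(\lambda>0,\ m\in Mx,\ m'\in My).$$

It is *$m$-accretive* if, in addition, $I+\lambda M$ is onto for all $\lambda>0$. A mapping $T:X\to X$ is *$\mu$-strongly accretive* if $\langle Tx-Ty,j\rangle\ge\mu\|x-y\|^2$ for all $x,y$ and $j\in J(x-y)$.

For $m$-accretive $M$, the resolvent $R^M_\lambda=(I+\lambda M)^{-1}$ is nonexpansive, and $m\in Mx$ if and only if $x=R^M_\lambda(x+\lambda m)$. In particular, $M$ has closed graph.

**Definition 2.2.** A *walk* in a Banach space $Y$ is a martingale $(\xi_n)_{n\ge0}$ such that $\xi_0=0$, each $\xi_n$ has finitely many values, and $\|\xi_{n+1}-\xi_n\|\le1$. An *$s$-step* is a countably valued random vector $\eta$ with $\mathbb E\eta=0$ and $\|\eta\|\le s$. For Lipschitz $\phi:Y\to\mathbb R$, put

$$P_s\phi(y)=\sup\{\mathbb E\phi(y+\eta):\eta\text{ is an }s\text{-step}\}.$$

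**Lemma 2.3** (Xu [16]). *If $X$ is $q$-uniformly smooth, then $J_q$ is single-valued and there is $c_q>0$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q\qquad(x,y\in X). \tag{2.1}$$

**Lemma 2.4** (Pisier [17, Section 3]; see also [18]). *Let $1<r\le2$. Suppose that there is $C$ such that $(\mathbb E\|\xi_n\|^2)^{1/2}\le Cn^{1/r}$ for all walks in $Y$ and all $n$. Then $Y$ has an equivalent $r'$-uniformly smooth norm for each $r'\in(1,r)$.*

**Lemma 2.5.**

(i) (Preiss [19]) *The least Lipschitz constant of a real Lipschitz function $g$ on an Asplund space is the supremum of $\|g'(x)\|$ over its points of Fréchet differentiability.*

(ii) (See [20, Theorem 2.32].) *If $Y$ is not Asplund, there are $\delta>0$ and a nonempty subset $A$ of the unit ball of $Y^*$ such that every slice*

$$\{f\in A:f(y)>\sup\nolimits_{g\in A}g(y)-\alpha\},\qquad y\in Y,\ \alpha>0,$$

*has diameter greater than $\delta$.*

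We also use Ekeland's variational principle and the Bishop–Phelps theorem on the density of norm-attaining functionals.

## 3. Main Results

For $i=1,\dots,N$, let $S_i:X^N\times X\to X$ and $U_i:X^N\to C(X)$, and let $M_i$ be a set-valued operator on $X$. We seek $a=(a_1,\dots,a_N)$ and $u=(u_1,\dots,u_N)$ such that

$$u_i\in U_i(a),\qquad 0\in S_i(a,u_i)+M_i(a_i),\qquad i=1,\dots,N. \tag{3.1}$$

This is (1.1) when $S_i$ depends only on $(a_i,u_i)$ and $U_i$ only on $a_{N+1-i}$.

Let $0<\gamma\le1$ and $\omega(t)=\max\{t,t^\gamma\}$. We call (3.1) *$\gamma$-admissible* if the following assumptions hold.

**(B1)** Each $M_i$ is $m$-accretive.

**(B2)** Each $S_i$ is continuous.

**(B3)** There are constants $K>0$, $\mu_i>0$, and $c_{ik}\ge0$ with the following property. For every $i$, all $a,h\in X^N$, $u\in U_i(a)$, and $j\in J(h_i)$, some $v\in U_i(a+h)$ satisfies

$$\|v-u\|+\|S_i(a+h,v)-S_i(a,u)\|\le K\omega\big(\max_k\|h_k\|\big), \tag{3.2}$$

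$$\langle S_i(a+h,v)-S_i(a,u),j\rangle\ge\|h_i\|\Big(\mu_i\|h_i\|-\sum_kc_{ik}\|h_k\|\Big). \tag{3.3}$$

**(B4)** The matrix $G=(c_{ik}/\mu_i)$ has spectral radius less than $1$.

A $\gamma$-admissible system is also admissible for every smaller exponent. We write $S(a,u)=(S_i(a,u_i))_i$, $U(a)=\prod_iU_i(a)$, and $M(a)=\prod_iM_i(a_i)$.

**Lemma 3.1.** *Let (3.1) be $\gamma$-admissible and let $q>1$. There are weights $\pi_i\ge1$ and constants $\mu,K_1>0$ such that $E=X^N$, normed by $\|a\|^q=\sum_i\pi_i\|a_i\|^q$, has the following property. For $a,h\in E$, $u\in U(a)$, and $f\in J_q(h)$, some $v\in U(a+h)$ satisfies*

$$\|v-u\|+\|\Delta\|\le K_1\omega(\|h\|),\qquad\langle\Delta,f\rangle\ge\mu\|h\|^q, \tag{3.4}$$

*where $\Delta=S(a+h,v)-S(a,u)$. If $J$ is single-valued, any $v$ whose components satisfy (3.2) and (3.3) will do.*

*Proof.* We choose the weights as in the Schur test. Fix $\vartheta<1$ larger than the spectral radius of $G$. The positive vectors

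$$x=\sum_{n\ge0}(G/\vartheta)^n\mathbf 1,\qquad y=\sum_{n\ge0}(G^T/\vartheta)^n\mathbf 1$$

satisfy $Gx\le\vartheta x$ and $G^Ty\le\vartheta y$. Put $\pi_i=y_i/(\mu_ix_i^{q-1})$, rescaling $y$ so that all $\pi_i\ge1$. Write $\|h_i\|=x_i\tau_i$. Young's inequality gives

$$\begin{aligned}\sum_{i,k}\pi_ic_{ik}\|h_i\|^{q-1}\|h_k\|&\le\sum_{i,k}y_iG_{ik}x_k\Big(\frac{q-1}{q}\tau_i^q+\frac1q\tau_k^q\Big)\\&\le\vartheta\sum_iy_ix_i\tau_i^q=\vartheta\sum_i\pi_i\mu_i\|h_i\|^q.\end{aligned}$$

Each $f\in J_q(h)$ has components $\pi_i\|h_i\|^{q-2}j_i$ with $j_i\in J(h_i)$, understood as $0$ when $h_i=0$. Choose $v_i$ by (B3) for these $j_i$. Summation gives (3.4) with $\mu=(1-\vartheta)\min_i\mu_i$ and $K_1=2K(\sum_i\pi_i)^{1/q}$. ∎

The operator $M$ is $m$-accretive on $E$, and its resolvent $R_\lambda$ acts componentwise. If (2.1) holds in $X$, it holds in $E$ by summation.

**Algorithm 3.2.** Let $X$ be $q$-uniformly smooth and put $\lambda_n=\log(n+3)/(n+3)$. Start from any $a^0\in X^N$ and $u^0\in U(a^0)$. Given $(a^n,u^n)$, set

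$$a_i^{n+1}=R^{M_i}_{\lambda_n}\big(a_i^n-\lambda_nS_i(a^n,u_i^n)\big),\qquad i=1,\dots,N.$$

Let $u_i^{n+1}\in U_i(a^{n+1})$ be any element $v$ satisfying (3.2) and (3.3) for $a=a^n$, $h=a^{n+1}-a^n$, and $u=u_i^n$.

**Theorem 3.3.** *Let $X$ be $q$-uniformly smooth and let (3.1) be $\gamma$-admissible, where $1/q<\gamma<1$. Put $\nu=\dfrac{q-1}{q(1-\gamma)}$, so that $\nu>1$. The sequences of Algorithm 3.2 have the following properties.*

(i) *The sequence $a^n$ converges strongly to some $a$, and*

$$\|a^n-a\|=O(n\lambda_n^\nu),\qquad\operatorname{dist}\big(0,S(a^n,u^n)+M(a^n)\big)=O(\lambda_n^{\nu-1}).$$

*If the $U_i$ have compact values, then $(a,u)$ solves (3.1) for some $u$.*

(ii) *If $\gamma>q/(2q-1)$, then, without any compactness, $u^n$ converges strongly to some $u$, the pair $(a,u)$ solves (3.1), and $\|u^n-u\|=O(n\lambda_n^{\gamma\nu})$.*

*For a $1$-admissible system, these conclusions hold with every $\gamma\in(q/(2q-1),1)$.*

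*Proof.* We work in the space $E$ of Lemma 3.1. Put

$$s^n=S(a^n,u^n),\qquad g^n=\frac{a^n-a^{n+1}}{\lambda_n},\qquad m^{n+1}=g^n-s^n\in M(a^{n+1}),$$

and let $r_n=\|s^n+m^n\|$ for $n\ge1$. Since $a^n=R_{\lambda_n}(a^n+\lambda_nm^n)$, nonexpansiveness gives $\|g^n\|\le r_n$.

Let $\Delta^n=s^{n+1}-s^n$. Then $s^{n+1}+m^{n+1}=g^n+\Delta^n$. By (3.4) with $h=-\lambda_ng^n$,

$$\langle\Delta^n,J_q(g^n)\rangle\le-\mu\lambda_n\|g^n\|^q,\qquad\|\Delta^n\|\le K_1\omega(\lambda_nr_n).$$

As soon as $q\mu\lambda_n\le1$, inequality (2.1) therefore yields

$$r_{n+1}^q\le(1-q\mu\lambda_n)r_n^q+c_qK_1^q\big[(\lambda_nr_n)^q+(\lambda_nr_n)^{q\gamma}\big]. \tag{3.5}$$

Put $\theta=q(\nu-1)>0$, so that $(1+\theta)(1-\gamma)=(q-1)\gamma$. For every $\varepsilon>0$, Young's inequality gives

$$(\lambda r)^{q\gamma}=(\lambda r^q)^\gamma(\lambda^{1+\theta})^{1-\gamma}\le\varepsilon\lambda r^q+C_\varepsilon\lambda^{1+\theta}.$$

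Since $q>1$ and $\lambda_n^q=o(\lambda_n)$, there is $C_1$ such that, for all large $n$,

$$r_{n+1}^q\le(1-\mu\lambda_n)r_n^q+C_1\lambda_n^{1+\theta}. \tag{3.6}$$

We solve this recursion as in Chung's lemma from stochastic approximation. We have $\lambda_{n+1}/\lambda_n\ge1-1/(n+4)$ and $n\lambda_n\to\infty$. Hence there is $n_0$ such that, for $n\ge n_0$, both (3.6) and $\lambda_{n+1}^\theta\ge(1-\mu\lambda_n/2)\lambda_n^\theta$ hold, with $\mu\lambda_n\le1$. Choose $C_2\ge2C_1/\mu$ with $r_{n_0}^q\le C_2\lambda_{n_0}^\theta$. Induction gives $r_n^q\le C_2\lambda_n^\theta$ for all $n\ge n_0$. Consequently,

$$r_n=O(\lambda_n^{\nu-1}),\qquad\|a^{n+1}-a^n\|=O(\lambda_n^\nu),\qquad\|u^{n+1}-u^n\|=O(\lambda_n^{\gamma\nu}).$$

For $\kappa>1$, we have $\sum_{k\ge n}\lambda_k^\kappa=O(n\lambda_n^\kappa)\to0$. Thus $a^n$ converges at the stated rate. So does $u^n$ when $\gamma\nu>1$, and this inequality is equivalent to $\gamma>q/(2q-1)$.

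Finally, (3.4) gives $\operatorname{dist}(u^n,U(a))\le K_1\omega(\|a-a^n\|)\to0$. If $U(a)$ is compact, it follows that $u^n$ has a convergent subsequence. In either case, let $u$ be a subsequential limit. Then $u\in U(a)$, and $m^n\to-S(a,u)$ along the subsequence, by (B2) and $r_n\to0$. The graph of $M$ is closed, so $-S(a,u)\in M(a)$. ∎

At $\gamma=1$, existence holds in a much larger class of spaces. The first step of the next proof follows the variational approach to openness in [13, 14].

**Theorem 3.4.** *In an Asplund space, every $1$-admissible system has a solution.*

*Proof.* Apply Lemma 3.1 with $q=2$. The space $E$ is Asplund. By (3.4), the set $\Gamma=\{(a,u):u\in U(a)\}$ is closed. By (B2), it is complete in the metric

$$d\big((a,u),(b,v)\big)=\|a-b\|+\|u-v\|+\|S(a,u)-S(b,v)\|.$$

Put $L=K_1+1$ and $\varepsilon=\mu/(8L)$. The point $(a+h,v)$ given by Lemma 3.1 lies within distance $L\|h\|$ of $(a,u)$.

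For $\lambda>0$, let $M_\lambda=(I-R_\lambda)/\lambda$. This mapping is $2/\lambda$-Lipschitz, $M_\lambda a\in M(R_\lambda a)$, and $\langle M_\lambda(a+h)-M_\lambda a,f\rangle\ge0$ for all $f\in J(h)$. Define $F(a,u)=S(a,u)+M_\lambda a$ on $\Gamma$.

*Step 1. For each $z_0\in\Gamma$, there is $\bar z\in\Gamma$ with $F(\bar z)=0$ and $\varepsilon d(\bar z,z_0)\le\|F(z_0)\|$.*

Ekeland's principle gives $\bar z$ with this distance bound and with $\|F(z)\|+\varepsilon d(z,\bar z)\ge\|F(\bar z)\|$ for all $z\in\Gamma$. The function

$$g(w)=\inf_{z\in\Gamma}\{\varepsilon d(z,\bar z)+\|F(z)-w\|\}$$

is $1$-Lipschitz on $E$, with $g(F(\bar z))=0$ and $g(0)=\|F(\bar z)\|$.

Suppose that $F(\bar z)\ne0$. By Lemma 2.5(i), there is $w$ with $\|g'(w)\|>1/2$. Put $L'=L+2/\lambda$. By the Bishop–Phelps theorem, there are a unit vector $e$ and $f\in J(e)$ such that $f$ is within $\mu/(2L')$ of $g'(w)/\|g'(w)\|$.

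For $t>0$, choose $z=(a,u)$ attaining the infimum for $g(w)$ to within $t^2$. Let $z'=(a+te,v)$ be given by Lemma 3.1 for the functional $tf$, and put $y=F(z')-F(z)$. Then $\|y\|\le L't$ and $\langle y,f\rangle\ge\mu t$. Hence

$$g(w+y)\ge g(w)+\mu t/4-o(t).$$

On the other hand,

$$g(w+y)\le\varepsilon d(z',\bar z)+\|F(z)-w\|\le g(w)+t^2+\mu t/8.$$

These estimates are incompatible for small $t$.

*Step 2. Removal of $\lambda$.* Let $z=(a,u)\in\Gamma$, $m\in M(a)$, and $r=\|S(z)+m\|>0$. Choose $z_0\in\Gamma$ with first component $a+\lambda m$ and $d(z_0,z)\le L\lambda\|m\|$. Since $M_\lambda(a+\lambda m)=m$, we have $\|F(z_0)\|\le r+L\lambda\|m\|$.

For all small $\lambda$, Step 1 thus gives a zero $\bar z=(b,v)$ of $F$ with $d(\bar z,z)\le2r/\varepsilon$. Put $m'=M_\lambda b=-S(\bar z)$ and $a'=b-\lambda m'$. Then $m'\in M(a')$, and $\|m'\|\le\|S(z)\|+2r/\varepsilon$ independently of $\lambda$. Choose $z'\in\Gamma$ with first component $a'$ and $d(z',\bar z)\le L\lambda\|m'\|$. For sufficiently small $\lambda$,

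$$\|S(z')+m'\|\le r/2,\qquad d(z',z)\le3r/\varepsilon.$$

Repeating this construction either reaches a solution or produces a Cauchy sequence in $\Gamma$ whose residuals tend to zero. Its limit is a solution because $M$ has closed graph. ∎

We turn to necessity. The next lemma converts the absence of a smoother norm into a function that can be increased on average at prescribed scales. Extremal functions of martingales and the improvement of exponents by iteration are ideas from Pisier's work [17].

**Lemma 3.5.** *Let $Y\ne\{0\}$ be a Banach space.*

(i) *Let $1<q\le2$, and suppose that $Y$ has no equivalent $r$-uniformly smooth norm with $q<r\le2$. Put $c=1/288$. For each nonempty finite set $\Sigma\subset(0,1]$, there is a $1$-Lipschitz function $\phi$ on $Y$ such that*

$$P_s\phi(y)\ge\phi(y)+cs^q\qquad(\|y\|\le1/2,\ s\in\Sigma). \tag{3.7}$$

(ii) *If $Y$ is not Asplund, then (3.7) holds with $q=1$ and $\Sigma=(0,1]$, for some $c>0$ and some $1$-Lipschitz $\phi$.*

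*Proof.* (i) Define

$$\phi_0(y)=\min\{\|y\|,1\},\qquad\phi_{n+1}=\max\Big\{\phi_0,\ \min_{s\in\Sigma}(P_s\phi_n-cs^q)\Big\}.$$

These functions are $1$-Lipschitz, take values in $[0,1]$, and increase with $n$. By monotone convergence and the finiteness of $\Sigma$, their limit satisfies

$$\phi=\max\Big\{\phi_0,\ \min_{s\in\Sigma}(P_s\phi-cs^q)\Big\}. \tag{3.8}$$

If $\phi\ge3/4$ on the ball of radius $1/2$, then (3.7) follows. Suppose instead that $\phi(y_0)<3/4$ for some $\|y_0\|\le1/2$. By (3.8), $\phi(y)=1$ for $\|y\|\ge1$, and for each $y$ there is $s(y)\in\Sigma$ with

$$P_{s(y)}\phi(y)\le\phi(y)+cs(y)^q. \tag{3.9}$$

For a walk $\xi$, let $\sigma_R=\inf\{n:\|\xi_n\|>R\}$. Let $T(R)\ge1$ be the infimum of $\mathbb E\sigma_R$ over all walks. We show that $T$ grows with a power larger than $q$.

Put $\Lambda=6/\min\Sigma$. Fix $R\ge\Lambda$ and a walk with $\mathbb E\sigma_R<\infty$, and set $y_n=y_0+3\xi_n/R$. Divide the walk into blocks, starting at $n_0=0$. As long as $\|y_{n_k}\|<1$, put $s_k=s(y_{n_k})$ and

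$$n_{k+1}=\inf\{n>n_k:\|\xi_n-\xi_{n_k}\|>s_kR/6\}.$$

Since $s_kR/6\ge1$, we have $\|y_n-y_{n_k}\|\le s_k$ throughout this block, including its endpoint. There $\|y_n\|<2$, and so $\|\xi_n\|<R$. Thus, almost surely, the procedure stops before $\sigma_R$, after a finite number $\kappa$ of blocks, and $\phi(y_{n_\kappa})=1$.

Condition on the history up to $n_k$, where $k<\kappa$. The process $(\xi_{n_k+n}-\xi_{n_k})_n$ is again a walk. Hence the expected length of the block is at least $T(s_kR/6)$. By optional stopping, $y_{n_{k+1}}-y_{n_k}$ is an $s_k$-step. Summing over the blocks and using (3.9), we obtain

$$\frac14\le c\,\mathbb E\sum_{k<\kappa}s_k^q,\qquad\mathbb E\sigma_R\ge\mathbb E\sum_{k<\kappa}T(s_kR/6)\ge72\min_{s\in\Sigma}\frac{T(sR/6)}{s^q}.$$

As $72\ge2\cdot6^q$, the function $e(R)=T(R)/R^q$ satisfies

$$e(R)\ge2\min_{s\in\Sigma}e(sR/6)\qquad(R\ge\Lambda).$$

Here $R/\Lambda\le sR/6\le R/6$, and $e\ge\Lambda^{-q}$ on $[1,\Lambda]$. Define $\delta>0$ by $\Lambda^\delta=2$. Induction over the intervals $[1,6^l\Lambda]$ gives $e(R)\ge\Lambda^{-q}(R/\Lambda)^\delta$. Therefore, with $r=q+\delta$ and some $c_1>0$,

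$$T(R)\ge c_1R^r\qquad(R\ge1).$$

Given $n\ge1$, take $R=\max\{1,(3n/c_1)^{1/r}\}$, so that $T(R)\ge3n$. Every walk then satisfies $\mathbb P(\sigma_{2R}\le n)<1/2$. Otherwise, concatenate independent copies of the first $n$ steps of a walk violating this bound. A displacement larger than $2R$ forces an exit from the ball of radius $R$, so the new walk would have $\mathbb E\sigma_R\le2n$.

Restarting a walk each time its displacement exceeds $2R$ now gives

$$\mathbb P\big(\|\xi_n\|>l(2R+1)\big)\le2^{-l}\qquad(l=1,2,\dots).$$

Hence $(\mathbb E\|\xi_n\|^2)^{1/2}\le Cn^{1/r}$ for all walks, with $C$ independent of $n$. The simple random walk on a line shows that $r\le2$. Since $r>q$, Lemma 2.4 contradicts the hypothesis on $Y$.

(ii) Take $A$ and $\delta$ from Lemma 2.5(ii), and let $\phi(y)=\sup_{f\in A}f(y)$. Given $y$ and $s$, choose $f_1,f_2\in A$ with $f_l(y)>\phi(y)-\delta s/4$ and $\|f_1-f_2\|>\delta$. Choose $x$ with $\|x\|=s$ and $(f_1-f_2)(x)>\delta s$. Then

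$$\tfrac12\big(\phi(y+x)+\phi(y-x)\big)\ge\tfrac12\big(f_1(y+x)+f_2(y-x)\big)\ge\phi(y)+\delta s/4.\qquad∎$$

An extra coordinate turns this average increase into an increase for every outcome. This is the hedging device familiar from sequential prediction.

**Lemma 3.6.** *Let $Z=Y\times\mathbb R$ with norm $\|y\|+|\alpha|$. In case (i) of Lemma 3.5, there is $C>0$ with the following property. For every $\varepsilon>0$, there is a $3$-Lipschitz function $\Psi$ on $Z$, with $\|w\|\le\Psi(w)\le3\|w\|$, such that for all $w\in Z$, $f\in Z^*$, and $t>\varepsilon$, some $z\in Z$ satisfies*

$$f(z)\ge0,\qquad\|z\|\le Ct^{1/q},\qquad\Psi(w+z)\ge\min\{\Psi(w)+t,\ 1/2\}. \tag{3.10}$$

*In case (ii), the same holds with $q=1$ and $\varepsilon=0$.*

*Proof.* Let $\Sigma$ consist of $1$ and all numbers $2^{-k}\ge(2\varepsilon/c)^{1/q}$ with $k\ge1$. Take $\phi$ as in (3.7), and set

$$\psi(y)=2\|y\|+\phi(y)-\phi(0),\qquad\Psi(y,\alpha)=\psi(y)+|\alpha|.$$

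Then $\Psi$ has the stated bounds and Lipschitz constant. We verify (3.10) with $C=14(2/c)^{1/q}$.

If $\|w\|\ge1/2$, take $z=0$. If $\|w\|<1/2$ and $t\ge c/2$, take any unit vector $z$ with $f(z)\ge0$.

In the remaining case, write $w=(y,\alpha)$ and choose $s\in\Sigma$ with $(2t/c)^{1/q}\le s\le2(2t/c)^{1/q}$. By (3.7) and Jensen's inequality for the norm, there is an $s$-step $\eta$ with $\mathbb E\psi(y+\eta)\ge\psi(y)+t$. Put

$$\zeta=\mathbb E\psi(y+\eta)-\psi(y+\eta).$$

Consider the random vector $(\eta,\zeta)$ if $\alpha\ge0$, and $(\eta,-\zeta)$ if $\alpha<0$. Its norm is at most $7s$, and each of its values $z$ satisfies

$$\Psi(w+z)\ge\psi(y+\eta)+|\alpha|+\zeta\ge\Psi(w)+t.$$

Since its mean is zero, one of these values has $f(z)\ge0$. ∎

**Theorem 3.7.** *Let $X$ be a Banach space with $\dim X\ge3$. Assume one of the following:*

(a) *$0<\gamma<1$, and $X$ has no equivalent $r$-uniformly smooth norm with $1<r\le2$ and $\gamma>r/(2r-1)$;*

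(b) *$\gamma=1$, and $X$ is not Asplund.*

*Then $X$, with its given norm, carries a $\gamma$-admissible system without a solution. One can take $N=1$, $M=0$, and*

$$S(a,u)=a+Qu,\qquad U(a)=\Omega-Qa, \tag{3.11}$$

*where $Q$ is a bounded linear projection and $\Omega$ is an unbounded closed set.*

*Proof.* Choose a closed subspace $Y$ of codimension two. Identify $X$ isomorphically with $Z\times\mathbb R$, where $Z=Y\times\mathbb R$, and let $Q(w,\tau)=(w,0)$. We construct a nonempty closed set $\Omega\subset X$, disjoint from $\{0\}\times\mathbb R$, and a constant $C'$ with the following property:

$(*)$ For $(w,\tau)\in\Omega$, $k\in Z$, and $f\in Z^*$, there are $z\in Z$ and $\tau'\in\mathbb R$ such that

$$(w+k+z,\tau')\in\Omega,\qquad f(z)\ge0,\qquad\|z\|+|\tau'-\tau|\le C'\|k\|^\gamma.$$

This is trivial for $k=0$, so assume below that $k\ne0$.

In case (b), $Y$ is not Asplund. Take $\Psi$ from Lemma 3.6 and put $\Omega=\{\Psi\ge1/2\}\times\mathbb R$. Applying (3.10) at $w+k$ with $t=3\|k\|$ gives $(*)$ with $\tau'=\tau$.

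In case (a), we may assume that $\gamma\ge2/3$. Indeed, (a) always holds for $\gamma=2/3$, and an example for that exponent serves for all smaller ones. Define $q\in(1,2]$ by $\gamma=q/(2q-1)$, and put $p=q/(q-1)$. Then $\gamma=p/(p+1)$. Since $r/(2r-1)$ decreases in $r$, the space $Y$ satisfies the hypothesis of Lemma 3.5(i).

For $n\ge0$, let $\Psi_n$ be given by Lemma 3.6 for $\varepsilon_n=9^{-np}/6$. Set

$$\Omega_n=\Big\{(w,\tau):n\le\tau\le n+2,\ \ \Psi_n(9^nw)\ge\frac{n+3-\tau}{6}\Big\},\qquad\Omega=\bigcup_{n\ge0}\Omega_n.$$

The union is locally finite, so $\Omega$ is closed. It is nonempty, and $w\ne0$ on it.

If $(w,\tau)\in\Omega_n$, then $\|9^nw\|\ge1/18$, and so $\Psi_{n+1}(9^{n+1}w)\ge1/2$. Thus a point of $\Omega_n$ with $\tau>n+1$ also belongs to $\Omega_{n+1}$. In proving $(*)$, we may therefore assume that $(w,\tau)\in\Omega_n$ and $\tau\le n+1$. Put $b=3\|k\|$ and $t=9^nb$. Then

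$$\Psi_n\big(9^n(w+k)\big)\ge\frac{n+3-\tau}{6}-t, \tag{3.12}$$

and $t\le\varepsilon_n$ is equivalent to $6t^{p+1}\le b^p$.

If $t\le\varepsilon_n$, then $t\le b^\gamma$ and $6t\le1$. Take $z=0$ and $\tau'=\tau+6t$. By (3.12), the resulting point lies in $\Omega_n$.

If $t>\varepsilon_n$, then $t>b^\gamma/6$. Apply (3.10) for $\Psi_n$ at $9^n(w+k)$ to obtain $z'$. Take $z=9^{-n}z'$ and $\tau'=\tau$. By (3.12) and $(n+3-\tau)/6\le1/2$, the resulting point lies in $\Omega_n$. Moreover,

$$\|z\|\le C\frac bt\,t^{1/q}=Cbt^{-1/p}\le6Cb^{1-\gamma/p}=6Cb^\gamma.$$

This proves $(*)$.

Now define $S$ and $U$ by (3.11). Let $u=(w,\tau)-Qa\in U(a)$, $h\in X$, and $j\in J(h)$, where $J$ refers to the given norm of $X$. Apply $(*)$ with $(k,0)=Qh$ and $f=j|_Z$, and put $v=u+(z,\tau'-\tau)$. Then $v\in U(a+h)$ and

$$S(a+h,v)-S(a,u)=h+(z,0),\qquad\langle h+(z,0),j\rangle\ge\|h\|^2.$$

By $(*)$ and equivalence of norms, (3.2) holds for some $K$. So the system is $\gamma$-admissible, with $\mu_1=1$ and $c_{11}=0$. However, $QS(a,u)=(w,0)\ne0$ for every $u\in U(a)$, so it has no solution. ∎

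Combining the three theorems gives the following classification.

**Corollary 3.8.** *Let $X$ be a Banach space with $\dim X\ge3$, and let $0<\gamma<1$.*

(i) *There is an equivalent norm on $X$ for which all $\gamma$-admissible systems are solvable if and only if $X$ has an equivalent $q$-uniformly smooth norm with $\gamma>q/(2q-1)$.*

(ii) *All $1$-admissible systems in $X$ are solvable if and only if $X$ is Asplund.*

(iii) *If $X$ is a Hilbert space, all $\gamma$-admissible systems are solvable if and only if $\gamma>2/3$. If $X$ is an infinite-dimensional $L^p$ space with $1<p<\infty$, they are all solvable if and only if*

$$\gamma>\max\Big\{\frac23,\ \frac{p}{2p-1}\Big\}.$$

*Proof.* Parts (i) and (ii) follow from Theorems 3.3, 3.4, and 3.7. For (iii), Hilbert spaces are $2$-uniformly smooth and $L^p$ is $\min\{p,2\}$-uniformly smooth. If $p<2$, an infinite-dimensional $L^p$ space contains $\ell^p$. It therefore has no Rademacher type $r>p$, and hence no equivalent $r$-uniformly smooth norm with $r>p$. Apply Theorems 3.3 and 3.7. ∎

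We next recover the setting of [5]. Write $i'=N+1-i$.

**Corollary 3.9.** *Let $X$ be $q$-uniformly smooth. In (1.1), let $M_i$ be $m$-accretive and let $U_i:X\to C(X)$ be $L_i$-Lipschitz for $D$. Let $S_i$ be Lipschitz, $\mu_i$-strongly accretive in its first argument with $\mu_i>0$, and $m_i$-Lipschitz in its second. If*

$$m_iL_i\,m_{i'}L_{i'}<\mu_i\mu_{i'}\qquad(i=1,\dots,N), \tag{3.13}$$

*then (1.1) is $1$-admissible, and Algorithm 3.2 converges strongly to a solution. These assumptions hold under the hypotheses of [5, Theorem 3.3].*

*Proof.* Choose $L_i'>L_i$ preserving (3.13). For $u\in U_i(a_{i'})$, there is $v\in U_i(a_{i'}+h_{i'})$ with $\|v-u\|\le L_i'\|h_{i'}\|$. This gives (B3) with $\gamma=1$, $c_{ii'}=m_iL_i'$, and all other $c_{ik}=0$. The matrix $G^2$ is diagonal with entries less than $1$. So (B4) holds and Theorem 3.3 applies.

For the last assertion, omit the index $i$ and put $Tx=H(Ax,Bx)$. We read Lipschitz continuity in the usual sense, as the proofs in [5] do. The hypotheses there imply the following:

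- $T$ is $(\alpha-\beta)$-strongly accretive and $(r+t)$-Lipschitz, with $\alpha>\beta$.
- $M$ is accretive, and $T+\lambda M$ is onto for all $\lambda>0$.
- $S(\cdot,u)$ is $l$-Lipschitz, and $\langle S(x,u)-S(y,u),J_q(Tx-Ty)\rangle\ge s\|x-y\|^q$.
- $L<1$, and $\theta+\rho m<\alpha-\beta$ for some $\rho>0$, where $\theta=((r+t)^q-q\rho s+c_q\rho^ql^q)^{1/q}$.

By (2.1), $T-\rho S(\cdot,u)$ is $\theta$-Lipschitz. Hence $S(\cdot,u)$ is strongly accretive with constant $(\alpha-\beta-\theta)/\rho>m$. This gives (3.13).

It remains to see that $M$ is $m$-accretive. Put $T_\tau=(1-\tau)T+\tau I$ for $\tau\in[0,1]$, and $\delta=\min\{1,\alpha-\beta\}$. If $T_\tau+\lambda M$ is onto, strong accretivity makes its inverse $1/\delta$-Lipschitz. The contraction principle then shows that $T_{\tau'}+\lambda M$ is onto whenever $|\tau'-\tau|(1+r+t)<\delta$. Finitely many such steps lead from $\tau=0$ to $\tau=1$. ∎

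**Example 3.10.** Admissible mappings need not be Lipschitz. Let $X$ be a Hilbert space, $2/3<\gamma<1$, and $g(x)=\|x\|^{\gamma-1}x$, with $g(0)=0$. Let $V:X\to C(X)$ have bounded values and be $L$-Lipschitz with $L<\gamma$. Put

$$S(a,u)=a+u,\qquad U(a)=g(a)+V(g(a)).$$

For $h\ne0$, integration of $g'$ gives $g(a+h)-g(a)=Bh$, where $B$ is self-adjoint, $\gamma bI\le B\le bI$, and

$$b=\int_0^1\|a+sh\|^{\gamma-1}\,ds\le\frac2\gamma\|h\|^{\gamma-1}.$$

Thus $\langle Bh,h\rangle\ge\gamma\|Bh\|\|h\|$. Given $u\in U(a)$, choose $v\in U(a+h)$ with $\|v-u-Bh\|\le\gamma\|Bh\|$. Then $\langle v-u,h\rangle\ge0$ and $\|v-u\|\le(4/\gamma)\|h\|^\gamma$. Theorem 3.3(ii) therefore applies with any $m$-accretive $M$. Yet $D(U(a),U(0))\ge(1-L)\|a\|^\gamma$, so $U$ is not Lipschitz near $0$.

**Remark 3.11.** Condition (B4) cannot be relaxed for any choice of the constants $\mu_i$ and $c_{ik}$. Take $X=\mathbb R$, $M_i=0$, $U_i=\{0\}$, and $S_i(a,u)=\mu_ia_i-\sum_kc_{ik}|a_k|-1$. Then (B1)–(B3) hold. A solution would satisfy $a>0$ and $Ga<a$ componentwise, which forces (B4).

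**Remark 3.12.** For $q=2$, the bound $\gamma>1/2$ for compact values in Theorem 3.3(i) is also sharp. In Euclidean $\mathbb R^4$, let $N=1$, $M=0$, $S(a,u)=u$, and

$$U(a)=\{u:\|u\|\ge1,\ \|u-a\|\le4\}.$$

There is no solution. Given $u\in U(a)$ and $t=\|h\|\le1$, put $w=u+h-t(u-a)/8$. Then $\|w\|^2\ge1-3t$ and $\|w-a-h\|\le4-t/2$. Choose $z$ orthogonal to $h$, $w$, and $u-a$, with $\|z\|^2=3t$. Then $v=w+z$ belongs to $U(a+h)$, $\|v-u\|\le4\sqrt t$, and $\langle v-u,h\rangle\ge t^2/2$. Dividing a longer increment $h$ into $\lceil\|h\|\rceil$ equal parts shows that the system is $\tfrac12$-admissible.
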